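# Heavy-Tailed PCA on a Finite Sample: All Local Minima of the Logarithmic Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sayde, Khater, Fahs and Abou-Faycal formulate Principal Component Analysis (PCA) of superstatistical data $X=A^{1/2}G$ through an expected logarithmic loss, whose minimizer is the principal subspace of the Gaussian vector $G$. We ask what this loss selects on a high-dimensional sample, and we find all of its local minima. Suppose that the sample size $n$ is within a factor $n^{o(1)}$ of the effective rank, that the observations are long compared with the unit scale of the loss, and that the $m$ leading eigenvalues are separated and above the spectral detection threshold. Whatever the rest of the spectrum and the tail of $A$, the empirical loss then has, with high probability, exactly $\sum_{k\le m}\binom nk$ local minima. Up to a vanishing error, each is spanned by $k$ observations and the first $m-k$ principal components of the unobserved Gaussian sample. We compute the loss at each one and obtain sharp thresholds for the global minimizer. For a spike $\theta$ in dimension $d$ and tail index $\alpha$, exact minimization needs $(1+2/\alpha)\,d\ln d/\theta$ samples. With fewer, it returns the longest observation. A reweighting iteration started at random matches Gaussian PCA as soon as $n/d$ exceeds $1/\theta^2$.

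## I. Introduction

PCA fits a subspace to data by least squares, so a few large observations can decide the fit. A standard remedy is to apply a slowly growing function to the residuals [2], [3]. Sayde et al. [1] choose the logarithm. For $X=A^{1/2}G$, they show that $\mathbb E\ln(1+|X-PX|^2)$ is minimized over rank-$m$ projectors $P$ by the leading eigenspace of the covariance of $G$; see also [4]. They then estimate that covariance by separate methods and do not minimize the loss on the data.

Empirical losses of this type are not convex. For $p$-th powers of the residuals, Lerman and Zhang [5] show that subspaces spanned by data points are local minimizers when $p<1$. Lerman and Maunu [6] discuss such minima and note that a single large outlier can capture the global minimizer. These are the closest precedents for the effect studied here. For inlier–outlier models, a benign landscape near the true subspace is proved in [7], and global convergence of a smoothed reweighting algorithm in [8].

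More generally, Mei, Bai and Montanari [9] give conditions under which an empirical risk inherits the critical points of its expectation, and Kac–Rice methods address local minima in proportional dimension [10]. In one dimension, Reeds [11] showed that the number of false local maxima of the Cauchy location likelihood is asymptotically Poisson. We know of no earlier exact count for a robust PCA loss on noisy high-dimensional data.

Our analysis draws on the theory of outlying sample eigenvalues [12]–[14]. In particular, Ding and Yang [15] show that outliers arise both from large population eigenvalues and from finitely many large deterministic sample weights. Here the weights depend on the data through the unknown subspace, and the difficulty is to decide which weights can be stable. That normalizing the observations removes the amplitudes is the familiar idea of spherical PCA [16], [17].

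### Our contributions

- We list all local minima of the empirical logarithmic loss. The main ingredient is an inequality, valid for every bulk spectrum, which implies that a partly fitted observation is unstable.
- We compute the loss at each minimum up to $o(1)$. This gives sharp sample-size thresholds for the global minimizer, with a Poisson law in the critical window.
- We show that reweighting from a random start reproduces PCA of the unobserved Gaussian sample, including in a range where the global minimizer is asymptotically orthogonal to the signal.

Section II gives the model and two lemmas, and Section III poses the problem. Section IV proves the main results. Section V treats the algorithm and an example, and Section VI concludes.

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $P^\perp=\mathrm{Id}-P$. Projectors are orthogonal. A *leading* rank-$k$ projector of a symmetric matrix projects onto eigenvectors for its $k$ largest eigenvalues. "With high probability" means with probability tending to one.

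## II. Preliminaries

### A. The model

We observe $X_i=A_i^{1/2}G_i\in\mathbb R^d$, $1\le i\le n$, where the $G_i$ are independent $\mathcal N(0,\Sigma)$. The matrix $\Sigma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$ and eigenvectors $u_j$. The rank $m<d$ is fixed and $n\to\infty$, while $d$ and $\Sigma$ depend on $n$. Put
$$\kappa=\sum_{j>m}\lambda_j,\qquad \tau_j=\lambda_j/\kappa,\qquad \sigma_j=n\tau_j,\qquad \bar\sigma=\sum_{j>m}\tau_j\sigma_j .$$
Throughout, the following hold for a fixed $\delta\in(0,1)$.

- **(A1)** $d\le n^{1/\delta}$ and $|\ln\sigma_1|+|\ln\sigma_m|=o(\ln n)$.
- **(A2)** $\lambda_k\ge(1+\delta)\lambda_{k+1}$ for $1\le k\le m$.
- **(A3)** $\frac1n\sum_{j>m}\lambda_j^2/(\lambda_m-\lambda_j)^2\le1-\delta$.
- **(A4)** $\kappa\min_iA_i\ge n^\delta$ with high probability.

By (A1), the effective rank $\operatorname{tr}\Sigma/\lambda_1$ is $n^{1+o(1)}$. Condition (A3) is the usual one for $m$ sample eigenvalues of Gaussian data to leave the bulk [14]. Apart from (A4), the amplitudes are arbitrary and may depend on the $G_i$.

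Positive constants $c,C$ depend only on $m,\delta$ and may change between occurrences. A quantity is *negligible* if its norm is at most $n^{-c}$ for large $n$, uniformly in all free indices and parameters. We write $a\approx b$ if $a-b$ is negligible. Set
$$H=\sigma_1+1/\sigma_m\ge2,\qquad L=\exp\sqrt{\ln H\,\ln n}.$$
Then $H^C=o(L)$ for every $C$, and $L=n^{o(1)}$. Multiplication by $L^C$ therefore preserves negligibility.

### B. The outlier map

For $w>\sigma_{m+1}$ define
$$g(w)=\sum_{j>m}\frac{\tau_j}{w-\sigma_j},\qquad \psi(w)=w\,(1+g(w)).$$
Condition (A3) says that $\psi'(\sigma_m)\ge\delta$. With (A2), this gives a constant $\gamma>0$ such that, for $w\ge(1-3\gamma)\sigma_m$,
$$w-\sigma_{m+1}\ge cw,\qquad 1\le wg(w)\le C,\qquad \delta/2\le\psi'(w)<1 .$$
Put $w_0=(1-\gamma)\sigma_m$, $z_0=\psi(w_0)$ and $z_-=\psi((1-2\gamma)\sigma_m)$. Consecutive terms of
$$\psi((1-3\gamma)\sigma_m)<z_-<z_0<\psi(\sigma_m)<\dots<\psi(\sigma_1)\tag{1}$$
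differ by at least $c/H$. Also $z/(z-z_-)\le CH$ for $z\ge z_0$. For $s\ge s_0:=1/g(w_0)$, define $\zeta$ by
$$\zeta(1/g(w))=\psi(w).$$
It will locate the eigenvalue created by giving one observation an extra weight $s$.

**Lemma 1.** *We have $1+s\le\zeta(s)\le C(1+s)$, $c\le\zeta'\le1$ and $|\zeta''|+|\zeta'''|\le H^C$. Moreover,*
$$s(1-\zeta'(s))\le1\quad\Longrightarrow\quad s\,\zeta''(s)\ge\tfrac32\,\zeta'(s)(1-\zeta'(s)).\tag{2}$$

*Proof.* Let $W$ equal $1/(w-\sigma_j)$ with probability $\tau_j$, $j>m$, so that $1\le wW\le C$. Put
$$g_k=\mathbb EW^k,\qquad h=g_2/g_1,\qquad r=g_2/g_1^2\in[1,C],\qquad q=wg_2-g_1=1-\psi'(w).$$
With $s=1/g_1$ we have $ds/dw=r$ and $\zeta'=(1-q)/r$. The first assertions follow by differentiation, since $w\ge c/H$. As $d\ln s/dw=h$,
$$\frac{s\zeta''}{\zeta'}=\frac{2(g_3-hg_2)}{hg_2}+\frac{2(wg_3-g_2)}{h(1-q)} .$$
Because $wW\ge1$,
$$w(g_3-hg_2)=\mathbb E[wW(W-h)^2]\ge\mathbb E(W-h)^2=g_2(r-1).$$
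In particular $g_3\ge hg_2$, so $wg_3-g_2\ge hq$. Since $wh=1+qs$, we obtain
$$\frac{s\zeta''}{\zeta'}\ge\frac{2(r-1)}{1+qs}+2q .$$
Let $u=1-\zeta'=(r-1+q)/r$ and $x=q/u\in(0,1]$. Then $r-1\ge u(1-x)$, and the hypothesis gives $qs\le x$. The right side is thus at least $2u(1+x^2)/(1+x)$. This exceeds $3u/2$ because $4x^2-3x+1>0$. ∎

### C. Estimates on the sample

Define
$$Y_i=\frac{X_i}{\sqrt{1+|X_i|^2}},\quad S=\sum_iY_iY_i^\top,\qquad Z_i=\frac{G_i}{\sqrt\kappa},\quad \hat S=\sum_iZ_iZ_i^\top .$$
The leading eigenvectors $\hat u_1,\dots,\hat u_m$ of $\hat S$ are the principal components of the unobserved Gaussian sample. Let $Q$ project onto $\operatorname{span}(u_j:j>m)$, and put
$$S_0=QSQ,\qquad x_i(s)=s\,(\zeta(s)-S_0)^{-1}QY_i .$$
The next lemma is of a standard kind (compare [15], [18]). We prove it because our range of spectra and aspect ratios is wider than usual.

**Lemma 2.** *With high probability, for all $i,j\le n$, $k\le m$ and $s\ge s_0$:*

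*(a) $Y_i\cdot Y_j\approx\mathbb 1_{i=j}$, $\;Y_i\cdot u_k\approx0$, $\;Y_i^\top SY_i\approx1+\bar\sigma$, $\;S\approx\hat S$, $\;\|S\|\le CH$ and $\|S_0\|\le z_-$.*

*(b) $Y_j\cdot x_i(s)\approx\mathbb 1_{i=j}$ and $u_k^\top Sx_i(s)\approx0$.*

*(c) The $k$-th eigenvalue of $\hat S$ is $\approx\psi(\sigma_k)$, its $(m+1)$-th is at most $z_-$, and $Y_i\cdot\hat u_k\approx0$.*

*Proof.* In the basis $(u_j)$, the matrix $Z=(Z_1,\dots,Z_n)$ has rows $\sqrt{\tau_j}\,\xi_j^\top$, with independent standard Gaussian $\xi_j\in\mathbb R^n$. We use concentration for Gaussian quadratic forms, for Lipschitz functions, and on the sphere [19]. Since $\tau_1=n^{-1+o(1)}$, each application gives a negligible error outside probability $\exp(-n^c)$. Polynomially many applications can therefore be combined.

- **Norms and inner products.** Concentration gives $Z_i\cdot Z_j\approx\mathbb 1_{i=j}$ and $Z_i\cdot u_k\approx0$. Given $Z_i$, the sum $\sum_{j\ne i}(Z_i\cdot Z_j)^2$ is distributed as $(\sum_l\tau_l^2\xi_{li}^2)\chi^2_{n-1}$, so it is $\approx\bar\sigma$.

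  Next, $\|QZ\|$ is the supremum of $\sum_{j>m}y_j\,\xi_j\cdot v$ over $|v|=1$ and $\sum_{j>m}y_j^2/\tau_j=1$. Following Gordon, compare this process with $|y|\,\xi\cdot v+h\cdot y$, where $\xi,h$ are independent standard Gaussian vectors. The mean squared increments of the latter are larger by
$$(|y|-|y'|)^2+2(|y||y'|-y\cdot y')(1-v\cdot v')\ge0 .$$
For $w=(1-3\gamma)\sigma_m$, write the constraint as $n|y|^2/w+\sum_j y_j^2(w-\sigma_j)/(w\tau_j)=1$. Cauchy–Schwarz gives
$$(|y||\xi|+h\cdot y)^2\le\frac{w|\xi|^2}n+\sum_{j>m}\frac{w\tau_jh_j^2}{w-\sigma_j},$$
and the right side has mean $\psi(w)$. By the Sudakov–Fernique inequality [19], concentration and (1), $\|QZ\|^2\le z_--c/H$. Hence also $\|\hat S\|\le CH$.

  Finally, $Y_i=Z_i(|Z_i|^2+1/(\kappa A_i))^{-1/2}$, so $(Y_1,\dots,Y_n)\approx Z$ in operator norm. This proves (a). By the resolvent identity, it suffices to prove (b) with $Z$ in place of $Y$.

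- **The trace of the resolvent.** Let $z=\psi(w)=\zeta(s)$, and put
$$K=Z^\top QZ=\sum_{j>m}\tau_j\xi_j\xi_j^\top,\qquad R=(z-K)^{-1},\qquad \rho=\operatorname{tr}R/n .$$
Let $R_j$ be the resolvent with the $j$-th term of $K$ removed, and $\rho_j=\xi_j^\top R_j\xi_j/n$. We have $0\preceq zR_j\preceq zR\preceq CH$, and $R-R_j$ has rank one. Concentration in $\xi_j$ gives $z\rho_j\approx z\rho\ge1$. Both $zR$ and $zR_j$ are $H^C$-Lipschitz in $1/z$. A grid therefore makes this estimate, and those of the next step, uniform in $z\ge z_0$.

  The Sherman–Morrison formula gives
$$\frac1{1-\sigma_j\rho_j}=1+\tau_j\xi_j^\top R\xi_j\in[1,CH],\qquad z\rho-1=\sum_{j>m}\frac{\tau_j\rho_j}{1-\sigma_j\rho_j},$$
where we used $\tau_j\xi_j^\top R\xi_j\le\|KR\|$. Thus $\hat w=1/\rho$ exceeds $\sigma_{m+1}$, $\hat wg(\hat w)\le CH$, and $(z\rho-1)/g(\hat w)\approx1$. It follows that $\psi(\hat w)\approx z$.

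  The function $\hat w(z)$ is continuous and tends to infinity with $z$. By (1) it never equals $(1-2\gamma)\sigma_m$ for $z\ge z_0$. So it stays where $\psi'\ge\delta/2$, and $\hat w\approx w$. Consequently $\rho\approx1/w$ and $s\operatorname{tr}(KR)/n=s(z\rho-1)\approx1$.

- **Entries and eigenvectors.** The matrix $K$ is orthogonally invariant and independent of $\xi_1,\dots,\xi_m$. Let $B$ be $R$ or $sKR$, and let $a,a'$ be coordinate vectors or normalized $\xi_k$, $k\le m$. Concentration on the sphere gives $a^\top Ba'\approx(a\cdot a')\operatorname{tr}B/n$. The two quantities in (b) are $s(KR)_{ji}$ and $s\sqrt{\tau_k}\,(KR\xi_k)_i$, so (b) follows.

  The Schur complement of the $Q$-block in $z-\hat S$, divided by $z$, is
$$\big(\mathbb 1_{k=l}-\sqrt{\tau_k\tau_l}\,\xi_k^\top R\xi_l\big)_{k,l\le m}\approx\operatorname{diag}(1-\sigma_k/w).$$
Its negative eigenvalues count the eigenvalues of $\hat S$ above $z$. This locates the first $m$ eigenvalues, and interlacing bounds the next. For $s\le CH$, parts (a) and (b) give $(\zeta(s)-\hat S)x_i(s)\approx sY_i$. Choose $\zeta(s)$ to be the eigenvalue of $\hat u_k$, and take the inner product with $\hat u_k$. As $s\ge c/H$, we get $Y_i\cdot\hat u_k\approx0$. ∎

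From now on we work on the event of Lemma 2 and (A4), with $n$ large.

## III. Problem Formulation

The sample version of the loss in [1] is
$$F(P)=\sum_{i=1}^n\ln\big(1+|X_i-PX_i|^2\big),$$
a smooth function of the rank-$m$ projector $P$. Our goal is to find all its local minimizers and to decide which one is global.

Put $\ell_i=\ln(1+|X_i|^2)$ and $t_i=|PY_i|^2<1$. Then
$$F(P)=\sum_i\ell_i+\sum_i\ln(1-t_i).$$
To $P$ we attach weights, and to any weights $D\in[0,\infty)^n$ a matrix:
$$D_i(P)=\frac{t_i}{1-t_i},\qquad M(D)=S+\sum_iD_iY_iY_i^\top .$$
Note that $\sum_it_i=\operatorname{tr}PS\le m\|S\|\le CH$.

We first show that at a local minimizer each weight is very large or very small. We then show that every choice of at most $m$ large weights occurs exactly once. Comparing the resulting losses identifies the global minimizer.

## IV. Main Results

**Definition 1 (Cells).** For $I\subset\{1,\dots,n\}$ with $|I|\le m$, the cell $U_I$ is the set of rank-$m$ projectors with $D_i(P)\ge L$ for $i\in I$ and $D_j(P)\le1/L$ for $j\notin I$. We write $P_I$ for the projector onto
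$$\operatorname{span}\big(\{X_i:i\in I\}\cup\{\hat u_1,\dots,\hat u_{m-|I|}\}\big).$$

The cells are compact and disjoint, and $P_I\in U_I$ by Lemma 2.

**Theorem 1.** *With high probability, every local minimizer of $F$ lies in a cell.*

*Proof.* Let $P$ be a local minimizer, $D=D(P)$ and $M=M(D)$. Over any $m+1$ indices, the $t_i$ sum to at most $m+n^{-c}$, because the corresponding $Y_i$ are nearly orthonormal. So at most $m$ weights are $\ge L$. It remains to exclude
$$1/L\le D_i\le L .$$
Suppose this holds for some $i$. Write $t=t_i\ge1/(2L)$ and $a=1+D_i$. We reach a contradiction in four steps.

- **Optimality conditions.** Rotate a unit vector $v\in\operatorname{range}P$ through an angle $\phi$ toward a unit vector $y\in\operatorname{range}P^\perp$. The loss decreases by
$$2\phi\,v^\top My+\phi^2\Big[y^\top My-v^\top Mv+2\sum_j(1+D_j)^2(Y_j\cdot v)^2(Y_j\cdot y)^2\Big]+O(\phi^3).$$
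Hence $M$ commutes with $P$, and for such $v$ and all $y\in\operatorname{range}P^\perp$,
$$2a^2(Y_i\cdot v)^2(Y_i\cdot y)^2\le|y|^2\,v^\top Mv-y^\top My .\tag{3}$$
In particular, $P$ is a leading projector of $M$. Let $(\mu_k,v_k)$, $k\le m$, be orthonormal eigenpairs spanning its range, and put $c_k=Y_i\cdot v_k$.

- **An approximate eigenvector.** We first control the other weights, which may be arbitrarily large. At most $CH$ indices have $t_j\ge1/2$, so their $Y_j$ have a Gram matrix $\approx\mathrm{Id}$. The remaining weights sum to at most $CH$. Since $\sum_jD_j(Y_j\cdot v)Y_j=Mv-Sv$, every vector $v$ satisfies
$$\sum_jD_j|Y_j\cdot v|\le H^C(|v|+|Mv|).\tag{4}$$
Since $Qx_i(s)=x_i(s)$, we have the identity
$$(\zeta(s)-M)x_i(s)-(s-D_i)Y_i=-sQ^\perp Y_i-Q^\perp Sx_i(s)-\sum_jD_j\big(Y_j\cdot x_i(s)-\mathbb 1_{i=j}\big)Y_j .\tag{5}$$
By (4) and Lemma 2, the inner product of (5) with $v$ is at most $n^{-c}((1+s)|v|+|Mv|)$ in absolute value.

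  As $M\succeq S$, we can write $\mu_k=\zeta(s_k)$ with $s_k\ge s_0+c/H$. Taking $s=s_k$ and $v=v_k$ gives
$$|s_k-D_i|\,|c_k|\le n^{-c}(1+s_k).\tag{6}$$
Some $k$ has $c_k^2\ge1/(2mL)$, and for that $k$ we get $s_k\approx D_i$. Thus $D_i>s_0$ and $\|MP^\perp\|\le\mu_k\le CL$.

  We also need derivatives in $s$. By Taylor's formula, a function that is negligible on $[s_0,3L]$ and has second derivative at most $L^C$ there has a negligible first derivative. Applied to Lemma 2(b), this gives $Y_j\cdot x_i'\approx0$ and $u_k^\top Sx_i'\approx0$. Direct differentiation gives
$$s\,Y_i\cdot x_i'=Y_i\cdot x_i-\zeta'|x_i|^2 .$$
So $\zeta'|x_i|^2\approx1$, and the derivative of this function is negligible too.

  From now on evaluate at $s=D_i$, and write $z=\zeta(D_i)$, $x=x_i(D_i)$ and $x'=x_i'(D_i)$. We have shown
$$Y_i\cdot x\approx1,\qquad Y_i\cdot x'\approx0,\qquad -\zeta'\,x\cdot x'\approx\frac{\zeta''}{2\zeta'} .\tag{7}$$
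From (5), its derivative, and (6), there is $\eta=n^{-c}$ such that for all $v$ and all $k\le m$,
$$|v\cdot(z-M)x|\le\eta(|v|+|Mv|),\tag{8}$$
$$|v\cdot(\zeta'x+(z-M)x'-Y_i)|\le\eta(|v|+|Mv|),\tag{9}$$
$$|\mu_k-z|\,|c_k|\le\eta(1+\mu_k).\tag{10}$$

- **The subspace nearly contains $x$.** Call $k$ *near* if $|\mu_k-z|\le\sqrt\eta$. For near $k$, (9) gives $c_k\approx\zeta'\,v_k\cdot x$. For the other $k$ we have $(1+\mu_k)/|\mu_k-z|\le CL/\sqrt\eta$, so (8) and (10) give $v_k\cdot x\approx0$ and $c_k\approx0$. Hence $PY_i\approx\zeta'Px$.

  Let $v$ be the unit vector along $\sum_{k\text{ near}}c_kv_k$. Then $(Y_i\cdot v)^2\approx t$ and $v^\top Mv\approx z$. For $y\in\operatorname{range}P^\perp$ with $|y|\le L^C$, inequality (3) becomes
$$2a^2t\,(Y_i\cdot y)^2\le y^\top(z-M)y+n^{-c}.\tag{11}$$
Take $y=P^\perp x$. By (8) the right side is negligible, and by (8) and (9),
$$Y_i\cdot y\approx\zeta'|y|^2+(P^\perp x')\cdot(z-M)x\approx\zeta'|y|^2 .$$
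Thus $P^\perp x\approx0$. Consequently
$$PY_i\approx\zeta'x,\qquad t=Y_i\cdot PY_i\approx\zeta' .\tag{12}$$

- **A direction of negative curvature.** Now take $y=P^\perp x'$, and put $\beta=Y_i\cdot y$. Since $y\cdot x\approx0$, (9) gives $y^\top(z-M)y\approx\beta$. Multiplying (11) by $2a^2t$, we get
$$(2a^2t\beta)^2\le2a^2t\beta+n^{-c}.\tag{13}$$
On the other hand, (7) and (12) give
$$\beta=Y_i\cdot x'-PY_i\cdot x'\approx\frac{\zeta''}{2\zeta'} .$$
Moreover $D_i(1-\zeta')\approx D_i(1-t)=t\le1-1/(1+L)$, so (2) applies at $s=D_i$. Since $(1-t)/D_i=1/(a^2t)$, it yields $2a^2t\beta\ge\frac32-n^{-c}$. This contradicts (13). ∎

We next count the minima and evaluate them. Define the *score* of the $j$-th principal direction by
$$E_j=\psi(\sigma_j)-\bar\sigma,\qquad 1\le j\le m .$$

**Theorem 2.** *With high probability, $F$ has exactly*
$$\sum_{k=0}^m\binom nk$$
*local minimizers, namely one projector $\hat P_I$ in each cell $U_I$. Uniformly in $I$, we have $\hat P_I\approx P_I$, $\;\hat P_IX_i\approx X_i$ for $i\in I$, and*
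$$F(\hat P_I)\approx\Big(\sum_{i=1}^n\ell_i-m\bar\sigma\Big)-\sum_{i\in I}\ell_i-\sum_{j=1}^{m-|I|}E_j .\tag{14}$$

*Proof.* Fix $I$ and let $k=|I|$. For $0<\varepsilon\le1/L$, consider the convex set
$$\Omega(\varepsilon)=\Big\{D\ge0:\ D_i\ge1/\varepsilon\ \ (i\in I),\quad D_j\le\varepsilon\ \ (j\notin I),\quad \sum_{j\notin I}D_j\le2m\|S\|\Big\}.$$
If $P\in U_I$, then $D(P)\in\Omega(1/L)$.

- **The spectrum of $M(D)$.** Let $D\in\Omega(\varepsilon)$, and let $(\mu_p,v_p)$ be the eigenpairs of $M=M(D)$ in decreasing order. The matrix $\sum_{j\notin I}D_jY_jY_j^\top$ has the same norm as $(\sqrt{D_jD_l}\,Y_j\cdot Y_l)_{j,l\notin I}$, which is at most $\varepsilon+n^{-c}$. Thus $M_1=\sum_{i\in I}D_iY_iY_i^\top$ satisfies $0\preceq M-M_1\preceq CH$. It follows that $\mu_p\ge1/(2\varepsilon)$ for $p\le k$, while $\mu_{k+1}\le CH$.

  Let $\Pi$ be the leading rank-$k$ projector of $M$, and let $\Pi_I$ project onto $\operatorname{span}(Y_i:i\in I)$. A unit vector $v\in\operatorname{range}\Pi^\perp$ has $|M_1v|\le CH$. Near orthonormality then gives
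$$|\Pi^\perp Y_i|\le CH/D_i\qquad(i\in I).\tag{15}$$
Hence $\|\Pi-\Pi_I\|\le CH\varepsilon$ and $\|\Pi^\perp M_1\Pi^\perp\|\le CH^2\varepsilon$, so
$$\|\Pi^\perp M\Pi^\perp-\Pi_I^\perp\hat S\,\Pi_I^\perp\|\le CH^2\varepsilon+n^{-c}.$$
By Lemma 2(c), $\Pi_I^\perp\hat S\,\Pi_I^\perp\approx\sum_{j\le m}\psi(\sigma_j)\hat u_j\hat u_j^\top+S'$, where $S'$ is symmetric, annihilates the $\hat u_j$, and has norm at most $z_-$. Weyl's inequality and (1) give $\mu_m-\mu_{m+1}\ge c/H$. So $M$ has a unique leading rank-$m$ projector $P[D]$. The Davis–Kahan theorem gives
$$\|P[D]-P_I\|\le CH^3\varepsilon+n^{-c},\qquad |P[D]Y_j|\le CH^3\varepsilon+n^{-c}\quad(j\notin I).\tag{16}$$

- **Concavity in the weights.** As in half-quadratic optimization [20], introduce
$$\Phi(D)=\sum_j\big(\ln(1+D_j)-D_j\big)+\mu_1+\dots+\mu_m .$$
The spectral gap makes $\Phi$ smooth near $\Omega(1/L)$, with
$$\partial_j\Phi=|P[D]Y_j|^2-\frac{D_j}{1+D_j}.$$
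Its second derivative in the direction $((1+D_j)b_j)_j$ is $-|b|^2+\mathcal Q(b)$, where
$$\mathcal Q(b)=2\sum_{p\le m<l}\frac{(v_p^\top Bv_l)^2}{\mu_p-\mu_l},\qquad B=\sum_j(1+D_j)b_jY_jY_j^\top .$$
If $b$ vanishes on $I$, then (16) gives $|Bv_p|^2\le\|S\|\,H^CL^{-2}|b|^2$ for $p\le m$. So $\mathcal Q(b)\le H^CL^{-2}|b|^2$.

  If $b$ is the coordinate vector of some $i\in I$, separate $p\le k$ from $p>k$ and use (15):
$$\mathcal Q(b)\le2(1+D_i)^2|\Pi^\perp Y_i|^2\Big(\frac4L+CH|\Pi^\perp Y_i|^2\Big)\le\frac{H^C}L .$$
Since $\sqrt{\mathcal Q}$ is a seminorm and $k\le m$, we get $\mathcal Q(b)\le|b|^2/2$ for all $b$. Thus $\Phi$ is strictly concave on $\Omega(1/L)$ and has at most one stationary point there.

- **One minimizer per cell.** On $U_I$ define $T(P)=P[D(P)]$. Since $|Y_i|\approx1$, bounds (15) and (16) give
$$D(P)\in\Omega(\varepsilon)\quad\Longrightarrow\quad D(T(P))\in\Omega(CH^6\varepsilon^2+n^{-c}).\tag{17}$$
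In particular, $T$ maps $U_I$ into its interior. Concavity of the logarithm gives
$$F(P')\le F(P)-\operatorname{tr}\big[M(D(P))(P'-P)\big].$$
By Ky Fan's maximum principle and the spectral gap,
$$F(T(P))<F(P)\quad\text{unless }T(P)=P.\tag{18}$$
A minimizer $\hat P_I$ of $F$ on the compact set $U_I$ is therefore fixed by $T$. Hence it is interior, and so it is a local minimizer of $F$.

  Conversely, by (3), any local minimizer in $U_I$ is fixed by $T$. For a fixed point $P$, the vector $D(P)$ is stationary for $\Phi$ and determines $P$. So the fixed point is unique. Together with Theorem 1, this proves the count.

- **Location and value.** Let $\varepsilon$ be the smallest number with $D(\hat P_I)\in\Omega(\varepsilon)$. By (17), $\varepsilon\le\varepsilon/2+n^{-c}$. So $\varepsilon$ is negligible, and (16) gives $\hat P_I\approx P_I$. Now write
$$F(P)=\sum_{j\notin I}\ell_j+\sum_{i\in I}\ln(1+|P^\perp X_i|^2)+\sum_{j\notin I}\ln(1-t_j).$$
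At both $\hat P_I$ and $P_I$, the $t_j$ with $j\notin I$ are negligible and sum to at most $CH$. At both projectors the last sum is therefore
$$\approx k-\operatorname{tr}P_IS\approx-k\bar\sigma-\sum_{j\le m-k}\psi(\sigma_j).$$
The middle sum is nonnegative and vanishes at $P_I$. Since $F(\hat P_I)\le F(P_I)$, it is negligible at $\hat P_I$. This proves $\hat P_IX_i\approx X_i$ and (14). ∎

By (14), observations and principal directions compete for the $m$ available dimensions, with scores $\ell_i$ and $E_j$. Let $\hat P_I$ be any global minimizer, and let $J=m-|I|$ be the number of principal directions it retains. Order the $\ell_i$ as $\ell_{(1)}\ge\ell_{(2)}\ge\cdots$.

**Theorem 3.** *Let $1\le j\le m$.*

*(a) For fixed $\eta>0$, with high probability,*
$$\ell_{(m-j+1)}\le E_j-\eta\ \Longrightarrow\ J\ge j,\qquad \ell_{(m-j+1)}\ge E_j+\eta\ \Longrightarrow\ J<j .$$

*(b) Suppose that the $A_i$ are independent copies of a fixed $A$, with $\mathbb P(A>y)\sim c_0y^{-\alpha/2}$ as $y\to\infty$ for some $c_0,\alpha>0$. Then, with high probability, $I$ indexes the $m-J$ longest observations. If*
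$$E_j-\ln\kappa-\frac2\alpha\ln(c_0n)\longrightarrow x\in[-\infty,\infty],$$
*then*
$$\mathbb P(J\ge j)\longrightarrow\mathbb P\big(\mathrm{Poisson}(e^{-\alpha x/2})\le m-j\big),$$
*where the limit is $0$ at $x=-\infty$ and $1$ at $x=\infty$.*

*Proof.* The best total score with $|I|=k$ is $V_k=\sum_{i\le k}\ell_{(i)}+\sum_{l\le m-k}E_l$. The increments $V_k-V_{k-1}=\ell_{(k)}-E_{m-k+1}$ decrease in $k$. Part (a) follows from (14) by considering the increment at $k=m-j+1$.

By (A4), $\ell_i\approx\ln(\kappa A_i)$. For each real $y$,
$$n\,\mathbb P\big(\ln A>\tfrac2\alpha\ln(c_0n)+y\big)\to e^{-\alpha y/2}.$$
So the points $\ell_i-\ln\kappa-\frac2\alpha\ln(c_0n)$ converge to a Poisson process with mean $e^{-\alpha y/2}$ on $(y,\infty)$. Its $m+1$ largest points are almost surely distinct, so the error in (14) does not affect which observations are chosen. The limit law follows from (a) by letting $\eta\downarrow0$. ∎

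## V. Methods

### A. Reaching the informative minimum

The map $T$ is iteratively reweighted PCA, as used for other losses in [2], [3], [6]. It replaces $P$ by the leading rank-$m$ projector of
$$M(D(P))=\sum_i\frac{X_iX_i^\top}{1+|X_i-PX_i|^2}.$$

**Theorem 4.** *With high probability, the iteration converges to $\hat P_I$ from every point of $U_I$. In particular:*

*(a) From a uniformly random subspace, or from the leading projector of $S$, it converges to $\hat P_\emptyset\approx\sum_{j\le m}\hat u_j\hat u_j^\top$.*

*(b) From the span of any $m$ observations, it converges to a subspace at negligible distance from that span.*

*Proof.* The map $T$ is continuous on the compact set $U_I$, and $F$ does not increase along the iterates. Every limit point $P$ thus satisfies $F(T(P))=F(P)$. By (18) it is the unique fixed point $\hat P_I$.

Since $d\ge n/\sigma_1=n^{1+o(1)}$, a uniformly random projector independent of the data has all $t_i$ negligible with high probability. So it lies in $U_\emptyset$. The same holds for $P[0]$ by (16). The starting point in (b) is $P_I$ with $|I|=m$. ∎

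### B. Example: the spiked model

Let $\lambda_k=1+\theta_k$ for $k\le m$, with fixed $\theta_1>\dots>\theta_m>0$, and let all other eigenvalues equal $1$. Assumptions (A1)–(A3) hold when $n=d^{1+o(1)}$ and $\liminf n/d>1/\theta_m^2$. The latter is the threshold above which all $m$ Gaussian principal components correlate with the true ones [12], [13]. The scores are
$$E_k=\frac{n\theta_k}{d-m}+1+\frac1{\theta_k}.$$

Consider the two main families of [1]: Student's $t$ with $\alpha$ degrees of freedom, and sub-Gaussian $\alpha$-stable laws. Their amplitudes have the tail in Theorem 3(b). They also have all negative moments, which gives (A4). The global minimizer therefore acquires the $k$-th principal direction at
$$n\sim\Big(1+\frac2\alpha\Big)\frac{d\ln d}{\theta_k}.$$
For Cauchy data the factor is $3$. For Gaussian data, $\ell_i\approx\ln d$, and Theorem 3(a) gives the factor $1$. So the logarithmic penalty is present even without heavy tails.

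Suppose now that $d\ll n\ll d\ln d$. The global minimizer is then spanned, up to a negligible error, by $m$ observations. By Lemma 2(a) it is asymptotically orthogonal to $u_1,\dots,u_m$. In the same range Gaussian PCA is consistent, and by Theorem 4 so is the iteration from a random start. Adding restarts from subsets of the data and keeping the lowest loss would turn this consistent estimator into an inconsistent one.

## VI. Conclusions

Under (A1)–(A4), the local minima of the empirical logarithmic loss correspond exactly to the sets of at most $m$ observations. The empty set gives Gaussian PCA, whatever the tails. It is the global minimum only once the weakest principal direction outscores the longest observation. This is compatible with the population theorem of [1], and it gives a reason to avoid exact minimization of the sample loss.

We have not treated tied or subcritical leading eigenvalues, samples polynomially larger than the effective rank, or a loss rescaled to the typical length of the data, for which (A4) fails. The count in those regimes remains open.
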